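# How Many Kernel Columns Does SVM Batch Mode Active Learning Need?

Claude

*Autonomous unpublished manuscript*

The batch mode active learning method of Hoi, Jin, Zhu and Lyu selects $k$ distinct examples by minimizing an uncertainty term plus a kernel redundancy term. Its greedy algorithm reads fewer than $k$ columns of the kernel matrix, but its $1-1/e$ guarantee concerns a shifted objective. We study the original objective for positive semidefinite kernel matrices with nonnegative entries and unit diagonal. First, we prove that the greedy algorithm is a $3.072$-approximation. Second, we prove that, for large $k$, no rule that reads only the columns of examples it has already selected can guarantee a ratio below $2.853$. The underlying bound is exact for every $k\ge2$ if examples may be repeated. Third, we determine the cost of doing better. For $0<\varepsilon\le1/7$ and $k\ge\varepsilon^{-2}$, the number of columns needed to guarantee a $(2+\varepsilon)$-approximate batch of distinct examples lies between $k/\varepsilon-7k$ and $k/\varepsilon+812k$. No number of columns independent of the pool size gives a ratio below $2-1/k$. The lower bounds use no complexity assumption and, on sufficiently large pools, hold for randomized algorithms.

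Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems; I.2.6 [**Artificial Intelligence**]: Learning

General Terms: Algorithms, Theory

Additional Key Words and Phrases: batch mode active learning, greedy algorithms, query complexity, lower bounds

## 1. INTRODUCTION

In each round of relevance feedback, a retrieval system asks its user to label several images. Hoi et al. [2009] choose these images by minimizing a sum of two terms, one measuring distance from the SVM boundary and one measuring kernel similarity within the batch. They give two algorithms. One solves a quadratic program on the whole kernel matrix. The other is greedy and needs only the columns of the examples it selects.

Two questions remain. The first is how good the greedy batch is. The published $1-1/e$ guarantee holds after the objective is subtracted from a large constant, and it can be met by every batch in the pool (Section 3.1). The second is how much better an algorithm can do without reading the whole matrix.

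We address both questions under the assumptions used in that paper's greedy analysis, namely nonnegative kernel entries and a constant diagonal. Table I summarizes the results. The main one is that a $(2+\varepsilon)$-approximation costs $k/\varepsilon\pm O(k)$ columns when $k\ge\varepsilon^{-2}$, so the bounds agree in their leading constant as $\varepsilon\to0$.

| Quantity | Lower bound | Upper bound |
|---|---|---|
| Columns for ratio $2+\varepsilon$, distinct examples ($\varepsilon\le1/7$, $k\ge\varepsilon^{-2}$) | $k/\varepsilon-7k$ | $k/\varepsilon+812k$ |
| Ratio of the best sequential rule, distinct examples ($k\to\infty$) | $2.853\ldots$ | $3.072$, by the greedy algorithm |
| Ratio of the best sequential rule, repeats allowed ($k\to\infty$) | $2.853\ldots$ | the same constant |

Table I. Results for nonnegative kernels with unit diagonal. A sequential rule reads only the columns of examples it has selected.

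Section 2 discusses earlier work. Section 3 gives the model and the upper bounds, and Section 4 gives the lower bounds. Section 5 concludes. The proofs are in the appendices.

## 2. RELATED WORK

SVM active learning was applied to image retrieval by Tong and Chang [2001], and Brinker [2003] added a diversity term for batch selection. We study the objective of Hoi et al. [2009]. For a different objective, Bayesian regression risk, Mussmann [2026] also points out that a guarantee on the reduction of a cost need not control the cost itself.

Related quadratic objectives arise in scheduling and packing. Awerbuch et al. [1995] obtain the ratio $3+2\sqrt2\approx5.83$ for greedy online minimization of the sum of squared loads. Our greedy analysis starts from a similar Cauchy–Schwarz step. Losing a factor two when rounding a convex quadratic relaxation is familiar from Skutella [2001], and we round by the pipage method of Ageev and Sviridenko [2004]. We claim no novelty for a 2-approximation with the full matrix. Klimm et al. [2022] study the packing problem in which a nonnegative positive semidefinite form is the constraint.

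The closest results that use few kernel columns concern greedy minimization of kernel discrepancies. After $N$ steps, the excess squared discrepancy is $O(\log N/N)$ with equal weights [Riabiz et al. 2022] and $O(1/N)$ with suitable unequal weights [Pronzato 2021]. The latter is a Frank–Wolfe rate [Clarkson 2010; Jaggi 2013], whose order is optimal for linear optimization oracles [Lan 2013]. These results allow repeated or fractionally weighted points. Adapting the Frank–Wolfe argument to distinct examples gives about $8k/\varepsilon$ columns, and we use this adaptation as a subroutine. What is new here is the optimal leading constant and the lower bound against all algorithms.

Our hard instances follow the resisting oracle method of Nemirovski and Yudin [1983], in which each query uncovers one link of a chain. Recent lower bounds for linear oracles, over strongly convex sets, are due to Grimmer and Liu [2026] and, for randomized methods, Pokutta [2026]. Using one recursion for both an optimal method and a matching instance has a precedent in smooth convex minimization [Kim and Fessler 2016; Drori 2017]. We know of no earlier lower bound on the number of columns needed for the batch selection problem.

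## 3. BATCH SELECTION FROM FEW KERNEL COLUMNS

### 3.1 Preliminaries

An instance consists of a pool $\mathcal U$ of $n\ge k$ examples, numbers $u_i\ge0$, and a positive semidefinite matrix $K$ with nonnegative entries. It is *normalized* if $K_{ii}=1$ for all $i$. A positive constant diagonal reduces to this case by scaling. Define

$$\Phi(\mathbf q)=\mathbf u^\top\mathbf q+\mathbf q^\top K\mathbf q,\qquad \mathrm{OPT}=\min_{S\subseteq\mathcal U,\ |S|=k}\Phi(S),\tag{1}$$

where a set is identified with its indicator vector. If $f^*$ is the current SVM and $u_i=2|f^*(\mathbf x_i)|/\lambda$, then $(\lambda/2)\Phi$ is objective (16) of Hoi et al. [2009]. Normalized instances have $\mathrm{OPT}\ge k$.

In the proofs we write $K_{ij}=\langle v_i,v_j\rangle$ and $v(\mathbf q)=\sum_iq_iv_i$.

An algorithm is given $k$, $\mathbf u$ and the diagonal of $K$. It learns the other entries only through *queries*, each of which returns one column. A *sequential rule* selects examples one at a time, irrevocably, and queries only examples it has already selected. Batches consist of distinct examples unless we say otherwise.

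**Remark I.** Consider a normalized instance with $\mathbf u=0$. The function maximized in Theorem 6 of Hoi et al. is then proportional to $kC-\sum_{i\ne j\in S}K_{ij}$, where $C\ge n^{3/2}$. Every batch attains at least a fraction $1-n^{-1/2}$ of its maximum. This exceeds $1-1/e$ once $n\ge8$, although the values of $\Phi$ can differ by a factor $k$.

### 3.2 A Guarantee for the Greedy Algorithm

Given the current set $S$, the greedy algorithm adds an example $i\notin S$ that minimizes

$$\Phi(S\cup\{i\})-\Phi(S)=u_i+K_{ii}+2\sum_{j\in S}K_{ij}.$$

For a constant diagonal this is rule (23)–(24) of Hoi et al. [2009].

**THEOREM 1.** *Let $y_*>0$ solve $y-\frac12\ln(1+2y)=1$. On every instance, normalized or not, the greedy batch satisfies $\Phi(S)\le y_*^2\,\mathrm{OPT}$, where $y_*^2<3.072$.*

The proof is in Appendix A. Its main difficulty is that the algorithm may use up members of the optimal batch, which are then unavailable for later comparisons.

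### 3.3 Approaching the Ratio Two

Let $\mathcal P=\{\mathbf q\in[0,1]^n:\sum_iq_i=k\}$. For a normalized instance put

$$F(\mathbf q)=\Phi(\mathbf q)+k-\|\mathbf q\|^2=k+\mathbf u^\top\mathbf q+\sum_{i\ne j}K_{ij}q_iq_j.\tag{2}$$

This function equals $\Phi$ on batches. It is concave along any line that moves mass between two coordinates. We can therefore move mass between two fractional coordinates until one is integral, without increasing $F$. Repeating this step *rounds* $\mathbf q\in\mathcal P$ to a batch of cost at most $F(\mathbf q)$. Only columns in the support of $\mathbf q$ are needed.

---

**Algorithm 1.** Input: a normalized instance and $\varepsilon>0$.

*Stage 1 (coarse solution).*

1. Let $R$ be the greedy batch, and query its columns.
2. Repeat $800k$ times, or until $R=\mathcal U$. Minimize $\Phi$ over the points $\mathbf q\in\mathcal P$ supported on $R$. Add to $R$, and query, an example $i\notin R$ minimizing $(\mathbf u+2K\mathbf q)_i$.
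3. Let $\mathbf q^0$ minimize $\Phi$ over the points of $\mathcal P$ supported on the final $R$.

*Stage 2 (weighted greedy selection).*

4. Let $J=\lceil k/\varepsilon\rceil$. On the quarter circle $s^2+h^2=k^2$ with $s,h\ge0$, mark the points where $h$ is a multiple of $k/J$ or $s$ is a multiple of $1/10$. List them in order from $(s_0,h_0)=(k,0)$ to $(s_T,h_T)=(0,k)$.
5. Put $\mu_t=s_{t-1}-s_t$ and $\alpha_t=(h_t-h_{t-1})/\mu_t$.
6. For $t=1,\dots,T$, choose and query $i_t\in\mathcal U$, with repeats allowed, minimizing
$$\sigma_t(i)=u_i+2\sum_{\tau<t}\mu_\tau(1+\alpha_\tau\alpha_t)K_{i_\tau i}.$$
7. Put $Q_i=\sum_{t:\,i_t=i}\mu_t$.

*Stage 3 (repair and rounding).*

8. Let $\mathbf q'$ be $\mathbf q^0$ restricted to $\{i:Q_i\le1/2\}$. If $\mathbf q'\ne0$, put $\mathbf q^1=\min(\mathbf Q,\mathbf 1)+\xi\mathbf q'$, with $\xi\ge0$ chosen to make the total mass $k$.
9. Round $\mathbf q^0$. Also round $\mathbf q^1$ if it is defined and lies in $\mathcal P$. Return the cheapest batch found.

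---

Fig. 1. Batch selection with $k/\varepsilon+O(k)$ columns.

**THEOREM 2.** *For every normalized instance and every $\varepsilon>0$, Algorithm 1 queries at most $k/\varepsilon+812k$ columns and returns $k$ distinct examples of cost at most $(2+\varepsilon)\mathrm{OPT}$.*

The proof is in Appendix B. Stage 2 gives the leading constant, but it may put mass above one on an example. Such concentration lowers the rounding loss $k-\|\mathbf Q\|^2$ in (2). Whenever Stage 1 has not already succeeded, this saving pays for the repair.

**Remark II.** The quadratic programming algorithm of Hoi et al. minimizes $\Phi$ over $\mathcal P$ and keeps the $k$ largest coordinates. It has no constant ratio. Take $k$ unit vectors with $u_i=0$ and mutual similarity $1/2$. Add more than $k(k+1)$ unit vectors with $u_i=1$, each orthogonal to all other examples. The minimizer is unique and constant on each group. With weight $q$ on each example of the first group, its gradient entries are $(k+1)q$, while those of the second group are at least $1$. Thus $q\ge1/(k+1)$, which exceeds every weight in the second group. The selected batch costs $k(k+1)/2$, whereas $\mathrm{OPT}\le2k$.

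## 4. LOWER BOUNDS

### 4.1 Hiding an Optimal Batch

A *chain of length $L$* consists of unit vectors $x_1,\dots,x_L$, orthonormal vectors $o_1,\dots,o_k$, and numbers $\kappa_t\ge0$ such that

$$\langle x_t,y\rangle=\kappa_t\quad\text{for all }y\in\{x_{t+1},\dots,x_L,o_1,\dots,o_k\}.\tag{3}$$

A pool built on the chain has $\mathbf u=0$ and contains each $o_i$ once, together with copies of the $x_t$. A copy of $x_t$ has *type* $t$, and each $o_i$ has type $L+1$. Such a pool is a normalized instance with $\mathrm{OPT}=k$.

**LEMMA 1.** *Fix a chain of length $L$ and $\zeta>0$. Suppose that a possibly randomized algorithm makes $L-1$ queries and then names at most $k$ examples. There is a pool built on the chain such that, with probability at least $1-\zeta$, the $t$th query has type at most $t$ for every $t$, and every named example has type at most $L$. For a deterministic algorithm this holds with certainty on a pool of size $L-1+2k$.*

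The proof is in Appendix C.

### 4.2 Algorithms with a Column Budget

**THEOREM 3.** *Consider a possibly randomized algorithm that queries at most $N$ columns on every pool, for batch size $k$. Let $\zeta>0$. Each of the following conclusions holds with probability at least $1-\zeta$ on some normalized instance with $\mathbf u=0$.*

*(a) If $0<\varepsilon\le1/7$, $k\ge\varepsilon^{-2}$ and $N\le k/\varepsilon-7k$, the output costs more than $(2+\varepsilon)\mathrm{OPT}$.*

*(b) For any $N$, the output costs at least $(2-1/k)\mathrm{OPT}$.*

*For deterministic algorithms, pools of size $N+2k$ suffice.*

The proof is in Appendix D. By part (a), the term $k/\varepsilon$ in Theorem 2 cannot be multiplied by any constant below one, even with unlimited computation.

### 4.3 Sequential Rules

For $M>0$ define, for $t=k,k-1,\dots,1$,

$$b_k=M,\qquad a_t=\frac{k-t}{b_t},\qquad b_{t-1}=b_t-a_t.\tag{4}$$

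Call $M$ *admissible* if $b_0,\dots,b_k$ are all positive. Put

$$\rho_k(M)=1+\frac{M^2}{k^2}+\frac1k\sum_{t=1}^ka_t^2,\qquad \rho_k=\inf_{M\text{ admissible}}\rho_k(M).$$

**THEOREM 4.** *Let $k\ge2$.*

*(a) For every sequential rule, possibly randomized, and every $\zeta>0$, there is a normalized instance with $\mathbf u=0$ on which the output costs at least $\rho_k\mathrm{OPT}$ with probability at least $1-\zeta$. This holds whether or not repeats are allowed. For deterministic rules, pools of size $3k-1$ suffice.*

*(b) If repeats are allowed, a deterministic sequential rule achieves ratio $\rho_k$ on every instance, even against the best multiset of size $k$.*

*(c) As $k\to\infty$,*
$$\rho_k\longrightarrow\min_{m>1}\Big(m^2+\frac m2\ln\frac{m+1}{m-1}\Big)=2.853\ldots$$

The proof is in Appendix E. Together, Theorems 1 and 4 show that the greedy algorithm's worst-case ratio over all $k$ is within 8% of the best that any sequential rule can achieve.

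## 5. CONCLUSIONS

For nonnegative kernels with constant diagonal, the greedy algorithm of Hoi et al. approximates their original objective within a constant factor, and no sequential rule improves that factor by much. A larger improvement requires querying examples that are not selected. For $k\ge\varepsilon^{-2}$, reaching $2+\varepsilon$ takes $k/\varepsilon\pm O(k)$ columns.

The results have three limitations. First, for sequential rules with distinct examples we have not closed the gap between $2.853$ and $3.072$. Second, the lower bounds range over all normalized nonnegative kernels, so a particular family such as Gaussian kernels may be easier. Against randomized algorithms our pools are also at least exponentially large in the number of queries. Third, the results concern the selection objective and do not bound the error of the resulting classifier.

## Appendix A: Proof of Theorem 1

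PROOF. Let $O$ be an optimal batch. If $\Phi(O)=0$, every member of $O$ has $u_i=0$ and $v_i=0$, so every greedy increment is zero. Otherwise scale $\mathbf u$ and $K$ so that $\Phi(O)=1$.

*One step.* Before a given step, let $C$ and $G$ be the selected examples inside and outside $O$. Let $A$ and $B$ be the sums of the increments paid for $C$ and for $G$. Put $d=|O\setminus C|$, and let $\delta\ge0$ be the next increment. Since $K$ has nonnegative entries,

$$\|v(G)\|^2\le B,\qquad A\le\Phi(C)+2\langle v(G),v(C)\rangle.$$

Every $o\in O\setminus C$ is available, so

$$\delta\le\Phi(C\cup\{o\})-\Phi(C)+2\langle v(G),v_o\rangle.$$

Summing over these $o$ and using nonnegativity again gives

$$d\delta\le1-\Phi(C)+2\langle v(G),v(O\setminus C)\rangle.$$

Add the bound on $A$ and use $\|v(O)\|\le1$ to obtain

$$d\delta\le1-A+2\sqrt B.\tag{5}$$

*A potential.* For $\theta\in[0,1]$ define $Y(\theta)\ge0$ and $w(\theta)$ by

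$$Y-\tfrac12\ln(1+2Y)=1-\theta,\qquad w=\frac{1+2y_*}{1+2Y}.$$

Both functions are continuous, $Y(0)=y_*$, $Y(1)=0$, and $w$ increases from $w(0)=1$. For $\theta<1$ we have $Y'=-(1+2Y)/(2Y)$ and $w'=w/Y$. Set

$$\Psi(A,B,\theta)=A+w(\theta)B+\int_0^\theta w(x)\big(1-A+Y(x)\big)\,dx.$$

Then $\partial_A\Psi\le1-\theta$ and $\partial_B\Psi=w(\theta)$. At the current $A$ and $B$, inequality (5) gives, for all $\theta<1$,

$$\partial_\theta\Psi=w(\theta)\big(1-A+B/Y+Y\big)\ge w(\theta)\,d\delta.\tag{6}$$

With $r\le d$ selections remaining, evaluate $\Psi$ at $\theta=r/d$, taking $\theta=0$ when $r=0$. In each step, first lower $\theta$ to its new value $\theta'$, and then add $\delta$ to $A$ or $B$.

- If the new example is outside $O$, then $\theta-\theta'=1/d$. By (6), lowering $\theta$ reduces $\Psi$ by at least $w(\theta')\delta$. Raising $B$ adds exactly $w(\theta')\delta$.
- If it is in $O$, then $\theta-\theta'=(1-\theta')/d$. Lowering $\theta$ reduces $\Psi$ by at least $(1-\theta')\delta$. Raising $A$ adds at most $(1-\theta')\delta$.

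Thus $\Psi$ never increases. Its final value is $A+B=\Phi(S)$. Since $(wY^2)'=-w(1+Y)$, its initial value is $\int_0^1w(1+Y)=y_*^2$. Finally, $y-\frac12\ln(1+2y)>1$ at $y=1.7527$, so $y_*^2<3.072$. □

## Appendix B: Proof of Theorem 2

PROOF. Stage 1 queries at most $801k$ columns, and Stage 2 at most $T\le J+10k$. The total is at most $k/\varepsilon+812k$. Let $O$ be an optimal batch and put $z=v(O)$.

*Stage 1.* We show that

$$\Phi(\mathbf q^0)\le1.01\,\mathrm{OPT}.\tag{7}$$

Let $\mathbf q$ be the current minimizer and write $\Phi(\mathbf q)=(1+r)\mathrm{OPT}$. The number $r$ never increases, and $r<4$ by Theorem 1. Suppose that $r>0$. Put

$$\mathbf g=\mathbf u+2K\mathbf q,\qquad \nu=\max_{q_i>0}g_i,\qquad \Delta=\nu-\min_{i\notin R}g_i.$$

By optimality, $q_i=1$ for every $i\in R$ with $g_i<\nu$. Also $q_i=0$ whenever $g_i>\nu$. Convexity therefore gives

$$r\,\mathrm{OPT}\le\sum_i(g_i-\nu)\big(q_i-\mathbf 1_O(i)\big)\le\sum_{i\in O\setminus R}(\nu-g_i).$$

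It follows that $\Delta\ge r\,\mathrm{OPT}/k$.

The mass of $\mathbf q$ on $\{i:g_i=\nu\}$ is a positive integer, because all other coordinates are integral. Hence this set supports a probability vector $\pi\le\mathbf q$. Let $i$ be the example added to $R$, and let $\mathbf e_i$ be its coordinate vector. For $0\le\eta\le1$, the point $\mathbf q+\eta(\mathbf e_i-\pi)$ is feasible in the next iteration.

Nonnegativity gives $\|v_i-v(\pi)\|^2\le2$, so this move lowers $\Phi$ by at least $\eta\Delta-2\eta^2$. Take $\eta=r/4$. Since $\mathrm{OPT}\ge k$, the next relative error is at most $r-r^2/(8k)$. Thus $1/r$ grows by at least $1/(8k)$ per iteration while $r$ stays positive. This proves (7), which is immediate if the stage stops with $R=\mathcal U$.

*Stage 2.* Put $Z=\sum_t\mu_t\alpha_tv_{i_t}$. Expanding the squares gives

$$\sum_t\mu_t\sigma_t(i_t)=\Phi(\mathbf Q)+\|Z\|^2-\sum_t\mu_t^2(1+\alpha_t^2).\tag{8}$$

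The marked points lie on a circle, so

$$\alpha_\tau=\frac{s_{\tau-1}+s_\tau}{h_{\tau-1}+h_\tau}\ge\frac{s_\tau}{h_\tau}.$$

Consequently,

$$\sum_{t>\tau}\mu_t(1+\alpha_\tau\alpha_t)=s_\tau+\alpha_\tau(k-h_\tau)\le k\alpha_\tau.$$

Each $\sigma_t(i_t)$ is at most the average of $\sigma_t$ over $O$. Since $\sum_t\mu_t=k$ and $\langle v_{i_\tau},z\rangle\ge0$, the left side of (8) is at most

$$\sum_{o\in O}u_o+2\langle Z,z\rangle\le\mathrm{OPT}+\|Z\|^2.$$

Moreover, $\sum_t\mu_t^2\alpha_t^2=\sum_t(h_t-h_{t-1})^2\le k^2/J\le\varepsilon k$. Therefore

$$\Phi(\mathbf Q)-\sum_t\mu_t^2\le\mathrm{OPT}+\varepsilon k.\tag{9}$$

*Stage 3.* If $F(\mathbf q^0)\le(2+\varepsilon)\mathrm{OPT}$, rounding $\mathbf q^0$ suffices. Otherwise (2) and (7) imply

$$(0.99+\varepsilon)\mathrm{OPT}+\|\mathbf q^0\|^2<k.$$

Hence $\varepsilon<0.01$, $\|\mathbf q^0\|^2<k/100$ and $\mathrm{OPT}<k/0.99$. Since $\sum_t\mu_t^2\le k/10$, inequalities (7) and (9) give

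$$\Phi(\mathbf q^0)\le\frac{9k}8,\qquad \|\mathbf Q\|^2\le\Phi(\mathbf Q)\le\frac{9k}8.$$

Let $E=\sum_i\max(Q_i-1,0)$. From $4(x-1)\le x^2$ we get $E\le9k/32$. The mass of $\mathbf q^0$ on $\{i:Q_i>1/2\}$ is at most $2\|\mathbf q^0\|\,\|\mathbf Q\|<k/4$. So $\mathbf q'$ has mass at least $3k/4$, and

$$\xi\le\frac{4E}{3k}\le\frac38.$$

In particular, $\mathbf q^1$ is defined and lies in $\mathcal P$.

The function $F$ is nondecreasing in each coordinate on the nonnegative orthant. Using $2\mathbf Q^\top K\mathbf q^0\le\|v(\mathbf Q)\|^2+\|v(\mathbf q^0)\|^2$, we obtain

$$F(\mathbf q^1)\le F(\mathbf Q+\xi\mathbf q^0)\le F(\mathbf Q)+\xi\big[\Phi(\mathbf Q)+(1+\xi)\Phi(\mathbf q^0)\big]\le F(\mathbf Q)+\frac{57}{16}E.$$

On the other hand, $\sum_{t:\,i_t=i}\mu_t^2\le\min(Q_i^2,Q_i/10)$ for every $i$. Thus

$$\|\mathbf Q\|^2-\sum_t\mu_t^2\ge\frac9{10}\sum_{Q_i>1}Q_i^2\ge\frac{18}5E\ge\frac{57}{16}E.$$

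Combining the last two displays with (2) and (9) yields

$$F(\mathbf q^1)\le\Phi(\mathbf Q)+k-\sum_t\mu_t^2\le\mathrm{OPT}+(1+\varepsilon)k\le(2+\varepsilon)\mathrm{OPT}.$$

Rounding $\mathbf q^1$ completes the proof. □

## Appendix C: Proof of Lemma 1

PROOF. Choose the numbers of copies in the order $t=L,L-1,\dots,1$. Make each so large that, among examples of type at least $t$, a fraction at most $\zeta/(L+k)$ have type greater than $t$. Shuffle the pool uniformly and fix the algorithm's random bits.

Let $\mathcal F_t$ record the positions of the examples of each type up to $t$. The column of an example of type $\tau\le t$ is determined by $\mathcal F_t$. Indeed, by (3), its entry at an example of type $\tau'$ is $1$ if $\tau'=\tau$ and $\kappa_{\min(\tau,\tau')}$ otherwise.

Call the $t$th query *good* if its type is at most $t$. By induction, $\mathcal F_{t-1}$ determines whether the first $t-1$ queries are good and, if they are, which position is queried next. Given $\mathcal F_{t-1}$, the remaining examples are uniformly arranged. So the next query fails to be good with probability at most $\zeta/(L+k)$. The same argument with $t=L$ applies to each named example.

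A union bound gives total failure probability at most $\zeta$. Averaging over the random bits, some fixed arrangement has failure probability at most $\zeta$.

For a deterministic algorithm, begin with $L-1+2k$ positions without types. At the $t$th query, give the queried position type $t$ unless it already has a type. Answer by (3), treating all untyped positions as having later types. At the end, at least $k$ positions have been neither queried nor named. Place $o_1,\dots,o_k$ at $k$ of them, and give every other untyped position type $L$. This pool agrees with all the answers. □

## Appendix D: Proof of Theorem 3

PROOF. We may assume that exactly $N$ queries are made. Let $1\le c\le k$. We seek a chain of length $L=N+1$ with every $\kappa_t$ equal to $\kappa=c/k$. In its prescribed Gram matrix, the Schur complement of the block belonging to $o_1,\dots,o_k$ is

$$(1-\kappa)I_L+(\kappa-k\kappa^2)\mathbf 1\mathbf 1^\top.$$

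This matrix acts as $1-\kappa\ge0$ on vectors orthogonal to $\mathbf 1$, and as $1+N\kappa-(N+1)k\kappa^2$ on $\mathbf 1$. The chain therefore exists if

$$Nc(c-1)+c^2\le k.\tag{10}$$

By Lemma 1, with probability at least $1-\zeta$ the output contains no $o_i$. All its pairwise similarities are then at least $\kappa$, so

$$\frac{\Phi(S)}{\mathrm{OPT}}\ge1+\Big(1-\frac1k\Big)c.\tag{11}$$

Taking $c=1$ proves (b).

For (a), take $c=1+\varepsilon+3\varepsilon^2$. Then $c(c-1)\le\varepsilon(1+3\varepsilon)^2$, and

$$Nc(c-1)\le k(1-7\varepsilon)(1+3\varepsilon)^2\le(1-\varepsilon)k.$$

Also $c^2<2<\varepsilon k$, so (10) holds. Finally,

$$(1-1/k)c\ge(1-\varepsilon^2)c=1+\varepsilon+\varepsilon^2(2-\varepsilon-3\varepsilon^2)>1+\varepsilon.$$

Now (11) proves (a). The deterministic pool size is $L-1+2k=N+2k$. □

## Appendix E: Proof of Theorem 4

PROOF. For admissible $M$, recursion (4) gives $\sum_{\tau>t}a_\tau=M-b_t$ and $a_tb_t=k-t$. Hence

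$$\sum_{\tau>t}(1+a_ta_\tau)=Ma_t.\tag{12}$$

The $b_t$ are nondecreasing in $t$, so the $a_t$ are nonincreasing.

*The rule with repeats.* At step $t$, select $i_t\in\mathcal U$ minimizing the score

$$u_i+(1+a_t^2)K_{ii}+2\sum_{\tau<t}(1+a_\tau a_t)K_{i_\tau i}.$$

Put $Z=\sum_ta_tv_{i_t}$. The selected scores sum to $\Phi(S)+\|Z\|^2$, where the output $S$ is counted with multiplicity. Let $O$ be any multiset of size $k$ and put $z=v(O)$. Compare each selected score with its average over $O$ and apply (12):

$$\Phi(S)+\|Z\|^2\le\sum_{o\in O}u_o+\Big(1+\frac1k\sum_ta_t^2\Big)\sum_{o\in O}K_{oo}+\frac{2M}k\langle Z,z\rangle.$$

The last term is at most $\|Z\|^2+(M/k)^2\|z\|^2$, and nonnegativity gives $\sum_{o\in O}K_{oo}\le\|z\|^2$. Therefore

$$\Phi(S)\le\rho_k(M)\,\Phi(O)\quad\text{for every admissible }M.\tag{13}$$

*The chain.* Let $\eta_t=a_t/b_t\in[0,1)$. Put $r_1=1$ and $r_{t+1}=r_t\sqrt{1-\eta_t^2}$. With orthonormal $e_1,\dots,e_k$, define

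$$x_t=r_te_t+\sum_{\tau<t}\eta_\tau r_\tau e_\tau,\qquad p=\sum_{\tau=1}^k\eta_\tau r_\tau e_\tau.$$

Since $\sum_{\tau<t}\eta_\tau^2r_\tau^2=1-r_t^2$, each $x_t$ is a unit vector. For $\tau>t$,

$$\langle x_t,x_\tau\rangle=\langle x_t,p\rangle=\kappa_t,\qquad\text{where }\kappa_t=1-r_t^2(1-\eta_t)\in[0,1).$$

The formula for $\langle x_t,p\rangle$ also holds at $t=k$. The $\kappa_t$ are nonincreasing, because

$$\frac{1-\kappa_{t+1}}{1-\kappa_t}=(1+\eta_t)(1-\eta_{t+1})=\frac{b_t+a_t}{b_t+a_{t+1}}\ge1.$$

The $e_t$ coordinate of $\sum_\tau a_\tau x_\tau$ is $a_tr_t+(M-b_t)\eta_tr_t=M\eta_tr_t$. So $\sum_\tau a_\tau x_\tau=Mp$. Expanding the squares and using (12), we obtain

$$\Big\|\sum_tx_t\Big\|^2+\|Mp\|^2=\sum_t(1+a_t^2)+2M\sum_ta_t\kappa_t=k+\sum_ta_t^2+2M^2\|p\|^2.$$

In particular,

$$\Big\|\sum_tx_t\Big\|^2=k\rho_k(M)\quad\text{whenever }\|p\|^2=1/k.\tag{14}$$

*Choice of $M$.* The map $b\mapsto b-(k-t)/b$ is increasing for $b>0$, and all large $M$ are admissible. So the admissible values form an open interval $(M_0,\infty)$. On this interval $b_t\ge b_1>\sqrt{k-1}$ for $t\ge1$. The recursion therefore extends continuously to $M_0$, where $b_0$ must vanish.

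As $M\downarrow M_0$, we have $\|p\|\ge\eta_1=1-b_0/b_1\to1$. As $M\to\infty$, we have $\|p\|\to0$. Hence some admissible $M_k$ has $\|p\|^2=1/k$. Fix any such value.

Take orthonormal $e_1',\dots,e_k'$ orthogonal to all the $e_t$, and put

$$o_i=p+e_i'-\frac1k\sum_je_j'.$$

These vectors are orthonormal and satisfy $\langle x_t,o_i\rangle=\kappa_t$. We have constructed a chain of length $k$.

*Parts (a) and (b).* We may assume that a sequential rule queries its first $k-1$ selections and then names the last. By Lemma 1, with probability at least $1-\zeta$ its $t$th selection has type at most $t$ for all $t$. Since the $\kappa_t$ are nonincreasing and below one, selections $t<\tau$ then have similarity at least $\kappa_t$. By (14),

$$\Phi(S)\ge k+2\sum_{t<\tau}\kappa_t=k\rho_k(M_k).$$

The optimum is $k$, with or without repeats, so (a) follows. Applying this bound to the deterministic rule in (13) gives $\rho_k(M)\ge\rho_k(M_k)$ for all admissible $M$. Thus $\rho_k=\rho_k(M_k)$, and (13) proves (b).

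*Part (c).* Let $M=mk$, with $m$ in a compact subset of $(1,\infty)$. Squaring the last equation of (4) and summing gives

$$b_t^2=M^2-(k-t)(k-t-1)+\sum_{\tau>t}a_\tau^2.$$

By downward induction, $b_t^2>k-t$ and $b_{t-1}>0$, so $M$ is admissible. The same identity gives $a_t^2\le1/(m^2-1)$. Hence, uniformly in $t$ and $m$,

$$b_t^2/k^2=m^2-(1-t/k)^2+O(1/k).$$

Now $\eta_t=(k-t)/b_t^2=O(1/k)$ and $\|p\|^2=1-\prod_t(1-\eta_t^2)$. Riemann sums give, uniformly in $m$,

$$\rho_k(mk)\to\rho(m):=1+m^2+\int_0^1\frac{s^2\,ds}{m^2-s^2}=m^2+\frac m2\ln\frac{m+1}{m-1},$$

$$k\|p\|^2\to I(m):=\int_0^1\frac{s^2\,ds}{(m^2-s^2)^2}.$$

The function $I$ decreases strictly from $\infty$ to $0$, and $\rho'(m)=2m(1-I(m))$. So $\rho$ is minimized at the unique $m_*$ with $I(m_*)=1$. By the intermediate value theorem, we can choose $M_k$ with $M_k/k\to m_*$. Therefore $\rho_k=\rho_k(M_k)\to\rho(m_*)$. Numerically, $m_*\approx1.147$ and $\rho(m_*)\approx2.8534$. □
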